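\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\mr}{\textsc{MapReduce}\xspace}
\newcommand{\back}{\textsc{Backward}\xspace}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{Better Approximations for MapReduce Scheduling under an Energy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider MapReduce jobs with release dates whose tasks are preassigned to speed-scalable processors with power function $s^\beta$, for a fixed $\beta>1$.
The goal is a non-preemptive schedule of minimum total weighted completion time within an energy budget.
We give a deterministic $(\rho+\sqrt{\rho^2+2\rho}+\varepsilon)$-approximation algorithm that respects the budget, where $\rho=(2-1/\beta)^{\beta/(\beta-1)}$.
This lowers the ratio of Bampis et al.\ from $37.52$ to $5.35$ for $\beta=2$, and from $29.62$ to $5.15$ for $\beta=3$.
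Our ratio tends to $2+2\sqrt2<4.83$ as $\beta$ grows, and we show that ratio $4-\varepsilon$ is NP-hard to achieve for all sufficiently large $\beta$.
If preemption is allowed, we obtain ratio $2\rho+\varepsilon$, which matches this lower bound as $\beta\to\infty$.
\end{abstract}

\section{Introduction}

A MapReduce job has two stages.
Its Map tasks may run in parallel, and so may its Reduce tasks, but the second stage has to wait for the end of the first.
Energy is a major cost for the clusters that run such jobs.
One way to control it is speed scaling~\cite{YDS}, in which a processor running at speed $s$ draws power $s^\beta$, with $\beta$ usually between $2$ and $3$.

Bampis, Chau, Letsios, Lucarelli, Milis and Zois~\cite{BCLLMZ} combined the two settings.
In their model each task is tied to a given processor and may not be interrupted, jobs have weights and release dates, and all processors share one energy budget.
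The scheduler chooses starting times and speeds so as to minimize the total weighted completion time.
In this paper we improve their approximation guarantees and complement them with lower bounds.

\paragraph{Related Work.}
The algorithm of~\cite{BCLLMZ} rounds an interval-indexed linear program by list scheduling in order of $\alpha$-points.
Without exceeding the budget, it achieves ratio $37.52$ for $\beta=2$ and $29.62$ for $\beta=3$.
For $\beta=2$ the ratio drops to $9.44$ without precedence constraints, and to $6.75$ if there are no release dates either.
We know of no later improvement of these bounds.

For fixed speeds, Chang et al.~\cite{Chang} studied preassigned tasks without precedence constraints.
This is the concurrent open shop problem.
Without release dates it has a $2$-approximation algorithm (see~\cite{MQSSU}), and ratio $2-\varepsilon$ was ruled out by Bansal and Khot~\cite{BK} under the Unique Games Conjecture and by Sachdeva and Saket~\cite{SS13} unless $\mathrm{P}=\mathrm{NP}$.
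Chen, Kodialam and Lakshman~\cite{CKL} added the precedence constraints and obtained ratio $8$.
Models in which the scheduler also assigns tasks to processors are treated in~\cite{MDKS,FMPVZ}.
For weighted completion time on a single processor with controllable speeds or processing times, see Carrasco et al.~\cite{CIS}, Megow and Verschae~\cite{MV} and Heeger et al.~\cite{HHS}.

\paragraph{Our Results and Organization of the Paper.}
Let $\rho=(2-1/\beta)^{\beta/(\beta-1)}$.
This number decreases from $e$ to $2$ as $\beta$ grows, and equals $9/4$ for $\beta=2$.
After fixing notation in Section~\ref{se:def}, we give in Section~\ref{se:lp} a $(\rho+\sqrt{\rho^2+2\rho}+\varepsilon)$-approximation algorithm for the problem of~\cite{BCLLMZ}.
The ratio is below $6.3$ for all $\beta>1$ and below $5.35$ for all $\beta\ge2$.
We also improve the bounds of~\cite{BCLLMZ} for the two special cases (Table~\ref{tb:ratios}) and their tradeoff with energy augmentation in the general case.
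For fixed speeds we get ratio $2+2\sqrt2+\varepsilon$, in place of the $8$ of~\cite{CKL}.

The algorithm starts from a simplified form of the linear program of~\cite{BCLLMZ}, and the gain comes from two steps of the rounding.
First, every task receives exactly the energy that it uses in the fractional solution.
We prove that the resulting processing times satisfy the inequalities of Queyranne~\cite{Q} and Goemans~\cite{G} for fixed speeds, with the constant $2$ replaced by $\rho$.
Second, we give every task a time window and fill each processor backwards in time.
Delaying tasks according to their fractional completion times is already done in~\cite{CKL,BCLLMZ}, and the backward rule is the mirror image of Schrage's classical rule~\cite{Potts,Carlier}.
The new point is that the inequalities above limit how much one long task can obstruct the others.

In Section~\ref{se:hard} we show that, unless $\mathrm{P}=\mathrm{NP}$, there is no PTAS for any $\beta>1$, and no $(4-\varepsilon)$-approximation algorithm once $\beta$ is large enough in terms of $\varepsilon$.
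Three of our bounds are optimal in the limit $\beta\to\infty$:
the ratio $2\rho$ for the preemptive problem,
the ratio $2\rho$ for separate Map and Reduce processors without release dates,
and the ratio $\rho$ without precedence constraints and release dates.
For the general problem a gap between $4$ and $2+2\sqrt2$ remains in the limit.
Section~\ref{se:con} lists open questions.

\section{Problem Definition and Notation}\label{se:def}

There are a set $\mathcal J$ of jobs, a set $\mathcal P$ of processors and an energy budget $E>0$.
Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, and at most one task $T_{i,j}$ on each processor $i$.
This task is either a Map task or a Reduce task, and has volume $v_{i,j}$.
Tasks of volume zero take no time and are deleted, as are jobs left without tasks.
So we assume $v_{i,j}>0$, and we allow jobs with only one kind of task.

A processor executes one task at a time.
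No task of $j$ starts before $r_j$, and no Reduce task of $j$ starts before all Map tasks of $j$ are finished.
By convexity we may assume that each task runs at one speed.
At speed $s$, task $T_{i,j}$ takes time $v_{i,j}/s$ and energy $v_{i,j}s^{\beta-1}$.
Let $C_j$ be the time at which the last task of $j$ ends.
The \mr problem asks for a non-preemptive schedule of energy at most $E$ that minimizes the \emph{cost} $\sum_jw_jC_j$.
In the version \emph{without precedence constraints} we regard all tasks as Map tasks.

The exponent $\beta>1$ is a fixed rational number.
We write $(x)_+=\max\{x,0\}$ and
\[
\kappa=\frac{\beta}{\beta-1},\qquad \rho=\Big(1+\frac1\kappa\Big)^{\kappa}=\Big(2-\frac1\beta\Big)^{\beta/(\beta-1)}\in(2,e).
\]
To \emph{stretch} a schedule by $c\ge1$ is to multiply all its times by $c$ and divide all its speeds by $c$.
This preserves release dates and precedence constraints, multiplies the cost by $c$, and divides the energy by $c^{\beta-1}$.

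\section{A Linear Programming Approach}\label{se:lp}

We first set up the relaxation, then extract processing times from it, and finally sequence the tasks.
Let $\opt$ be the optimal cost when preemption is allowed.
It is a lower bound for the \mr problem.

\subsection{Discretization of Speeds and Time}

Let $V$ be the total volume and $W$ the total weight, and let $v_{\min}$, $w_{\min}$ and $r_{\max}$ be the smallest volume, the smallest weight and the largest release date.
Starting at $r_{\max}$, we can run all tasks one after another, Map tasks first, at speed $s_0=(E/V)^{1/(\beta-1)}$.
This uses energy $E$ and costs at most $W(r_{\max}+V/s_0)$.
Hence an optimal schedule ends by
\[
t_{\max}=\frac{W}{w_{\min}}\Big(r_{\max}+\frac V{s_0}\Big).
\]
Its speeds lie between $s_L=v_{\min}/t_{\max}$ and $s_U=(E/v_{\min})^{1/(\beta-1)}$, and no job ends before $t_{\min}=v_{\min}/s_U$.

Fix a small $\delta>0$.
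Let $\mathcal V$ consist of the speeds $s_L(1+\delta)^k$, $k=0,1,\dots$, up to the first one that is at least $s_U$.
Let $0=\tau_0<\tau_1<\dots<\tau_L$ consist of $0$, the release dates, and the numbers $\delta t_{\min}(1+\delta)^k$, $k=0,1,\dots$, up to the first one that is at least $t_{\max}$.
Put $I_\ell=(\tau_{\ell-1},\tau_\ell]$.
Both $|\mathcal V|$ and $L$ are polynomial in the input size and $1/\delta$, and
\begin{equation}\label{eq:grid}
\tau_\ell\le(1+\delta)t+\delta t_{\min}\qquad\text{for all }t\in I_\ell .
\end{equation}

\subsection{Linear Programming Relaxation}

The variable $x_{i,j,s,\ell}$ is the fraction of $T_{i,j}$ executed at speed $s\in\mathcal V$ during $I_\ell$, and $D_j$ stands for the completion time of job $j$.
Constraint~\eqref{lp:compl} is a mean busy time bound, as in~\cite{G,SchS,BCLLMZ}.
The precedence constraints are left out.
\begin{align}
\text{(LP):}\quad&\text{minimize }\sum_{j}w_jD_j\quad\text{subject to}\notag\\
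&\sum_{s,\ell}x_{i,j,s,\ell}=1&&\text{for all }T_{i,j},\label{lp:all}\\
&\sum_{j,s}\frac{v_{i,j}}{s}\,x_{i,j,s,\ell}\le|I_\ell|&&\text{for all }i,\ell,\label{lp:cap}\\
&\sum_{i,j,s,\ell}v_{i,j}s^{\beta-1}x_{i,j,s,\ell}\le(1+\delta)^{\beta-1}E,\label{lp:energy}\\
&\sum_{s,\ell}\Big(\tau_\ell+\frac{v_{i,j}}{2s}\Big)x_{i,j,s,\ell}\le D_j&&\text{for all }T_{i,j},\label{lp:compl}\\
&x\ge0,\qquad x_{i,j,s,\ell}=0\ \text{ if }\tau_{\ell-1}<r_j.\label{lp:rel}
\end{align}

\begin{lemma}\label{le:relax}
The value of (LP) is at most $(1+2\delta)\opt$.
\end{lemma}
\begin{proof}
Take an optimal preemptive schedule.
For each task $T_{i,j}$, let $s$ be its speed rounded up to $\mathcal V$, and let $x_{i,j,s,\ell}$ be the fraction of the task executed during $I_\ell$.
All other variables $x$ are zero.
Constraints~\eqref{lp:all}--\eqref{lp:energy} hold, and \eqref{lp:rel} holds because release dates are grid points.

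Let $p\ge v_{i,j}/s$ be the processing time of $T_{i,j}$ in the schedule.
The average of the times at which it runs is at most $C_j-p/2$.
By~\eqref{eq:grid}, the left side of~\eqref{lp:compl} is at most $(1+\delta)(C_j-p/2)+\delta t_{\min}+p/2\le(1+2\delta)C_j$.
So we may take $D_j=(1+2\delta)C_j$.\qed
\end{proof}

From now on $(x,D)$ is an optimal solution of (LP).
We define the speed, the processing time and the mean time of $T_{i,j}$ by
\begin{equation}\label{eq:def}
s_{i,j}=\Big(\sum_{s,\ell}s^{\beta-1}x_{i,j,s,\ell}\Big)^{\frac1{\beta-1}},\qquad
p_{i,j}=\frac{v_{i,j}}{s_{i,j}},\qquad
\mu_{i,j}=\sum_{s,\ell}\tau_\ell\,x_{i,j,s,\ell}.
\end{equation}
At these speeds the total energy equals the left side of~\eqref{lp:energy}.

Whenever a processor $i$ is fixed, we drop the index $i$ and identify its tasks with their jobs.
For a set $S$ of its tasks we write $p(S)=\sum_{j\in S}p_j$.

\begin{lemma}\label{le:ineq}
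Fix a processor. Each of its tasks satisfies
\begin{equation}\label{eq:P1}
r_j\le\mu_j\le D_j-\frac{p_j}{2}.
\end{equation}
Moreover, if $S$ is a nonempty set of its tasks and $0\le r\le\min_{j\in S}r_j$, then
\begin{equation}\label{eq:P2}
p(S)^2\le\rho\sum_{j\in S}p_j(\mu_j-r),
\end{equation}
and in particular
\begin{equation}\label{eq:P3}
p(S)\le\rho\Big(\max_{j\in S}D_j-r\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_L\ge0$.
We have $1/\beta+1/\kappa=1$ and $\beta/\kappa=\beta-1$.
H\"older's inequality, applied to $g_\ell=s^{1/\kappa}\cdot g_\ell s^{-1/\kappa}$, gives
\[
\sum_{s,\ell}g_\ell\,x_{j,s,\ell}\le
\Big(\sum_{s,\ell}s^{\beta-1}x_{j,s,\ell}\Big)^{1/\beta}
\Big(\sum_{s,\ell}\frac{g_\ell^\kappa}{s}\,x_{j,s,\ell}\Big)^{1/\kappa}.
\]
The first factor on the right is $s_j^{1/\kappa}$.
Raising to the power $\kappa$ and multiplying by $p_j$, we get
\begin{equation}\label{eq:holder}
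p_j\Big(\sum_{s,\ell}g_\ell\,x_{j,s,\ell}\Big)^\kappa\le\sum_{s,\ell}g_\ell^\kappa\,\frac{v_j}{s}\,x_{j,s,\ell}.
\end{equation}
Taking $g_\ell=1$ and using~\eqref{lp:compl} shows that $\mu_j+p_j/2\le D_j$.
By~\eqref{lp:rel} we have $\mu_j>r_j$. This proves~\eqref{eq:P1}.

Next let $h>r$ and take $g_\ell=(h-\tau_\ell)_+$, so that $\sum_{s,\ell}g_\ell x_{j,s,\ell}\ge(h-\mu_j)_+$.
Summing~\eqref{eq:holder} over $S$ and using~\eqref{lp:cap} and~\eqref{lp:rel}, we obtain
\begin{equation}\label{eq:moment}
\sum_{j\in S}p_j(h-\mu_j)_+^\kappa
\le\sum_{\ell:\,\tau_{\ell-1}\ge r}|I_\ell|(h-\tau_\ell)_+^\kappa
\le\int_r^h(h-t)^\kappa\,dt=\frac{(h-r)^{\kappa+1}}{\kappa+1}.
\end{equation}
Let $y=\sum_{j\in S}p_j(\mu_j-r)/p(S)>0$ and choose $h=r+(\kappa+1)y$.
By Jensen's inequality the left side of~\eqref{eq:moment} is at least $p(S)(\kappa y)^\kappa$, while the right side is $(\kappa+1)^\kappa y^{\kappa+1}$.
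Thus $p(S)\le\rho y$, which is~\eqref{eq:P2}.
Since $y\le\max_{j\in S}D_j-r$, we also get~\eqref{eq:P3}.\qed
\end{proof}

The rest of the analysis uses only \eqref{eq:P1}--\eqref{eq:P3} and $2\le\rho\le3$.

\subsection{The Algorithm}

Let $a=\frac12\big(\rho+\sqrt{\rho^2+2\rho}\big)$ be the positive root of $a^2=\rho(a+\frac12)$.
Then $a>\rho$ and $a-\rho=\rho/(2a)$, so
\begin{equation}\label{eq:a}
\rho+\tfrac14<a<\rho+\tfrac12 .
\end{equation}
Each task of job $j$ receives a \emph{window} $[A_j,d_j]$, namely
\begin{equation}\label{eq:windows}
[r_j,\,aD_j]\ \text{ for a Map task},\qquad [aD_j,\,2aD_j]\ \text{ for a Reduce task}.
\end{equation}
If every task runs inside its window, then all release dates and precedence constraints are respected.
We can therefore treat the processors separately.

\medskip
\noindent\textsc{Algorithm}
\begin{enumerate}
\item Solve (LP), and compute the processing times~\eqref{eq:def} and the windows~\eqref{eq:windows}.
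\item On each processor run the following procedure, called \back.
Set $c=\infty$, and repeat until all tasks are placed:
\begin{enumerate}
\item replace $c$ by the minimum of $c$ and the largest $d_j$ of an unplaced task;
\item among the unplaced tasks with $d_j\ge c$, choose one with largest $A_j$;
\item place it in $[c-p_j,c]$, and decrease $c$ by $p_j$.
\end{enumerate}
\item Stretch the schedule by $1+\delta$.
\end{enumerate}

\back never overlaps two tasks and never violates a deadline $d_j$.
We must show that it starts no task before $A_j$.
The next lemma is the usual critical sequence argument for Schrage's rule~\cite{Potts,Carlier}, with time reversed.
It holds for arbitrary windows.

\begin{lemma}\label{le:critical}
Suppose that \back starts a task $k$ before $t=A_k$.
Then there are sets of tasks $S\subseteq B$ with $k\in S$, and numbers $d\le H$ and $q$, such that:
\begin{enumerate}
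\item[(i)] $d_j\le H$ for all $j\in B$, and $p(B)>H-t$;
\item[(ii)] $[A_j,d_j]\subseteq[t,d]$ for all $j\in S$, and $p(S)+q>d-t$;
\item[(iii)] either $q=0$, or $q=p_b$ for a task $b\in B\setminus S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the iterations up to and including the one that places $k$, take the last in which, after step~(a), $c$ equals the largest deadline of an unplaced task.
The first iteration has this property.
Let $H$ be this value of $c$, and let $B$ consist of the tasks placed from this iteration on, up to and including $k$.
They fill the interval from the start of $k$ to $H$ without gaps, which gives~(i).

If $A_j\ge t$ for all $j\in B$, take $S=B$, $d=H$ and $q=0$.
Otherwise let $b$ be the last task of $B$ to be placed among those with $A_b<t$.
Let $d$ be its completion time, let $q=p_b$, and let $S$ consist of the tasks of $B$ placed in later iterations than $b$.
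Every $j\in S$ has $A_j\ge t>A_b$ and was not chosen in place of $b$, so $d_j<d$.
The tasks of $S$ and $b$ fill the interval from the start of $k$ to $d$, which gives~(ii).\qed
\end{proof}

The following lemma is the core of the analysis.
A failure of \back requires a large total load $p(B)$.
By~\eqref{eq:P2}, the mean times in $B$ must then be late on average.
We show that the tasks responsible for the failure make them too early.

\begin{lemma}\label{le:main}
With the windows~\eqref{eq:windows}, \back runs every task inside its window.
\end{lemma}
\begin{proof}
Suppose not, and take $t,d,H,q,S,B$ from Lemma~\ref{le:critical}.
Inequalities \eqref{eq:P1}--\eqref{eq:P3} are invariant under a change of the time unit, so we may assume that $H=a$.
Then $D_j\le1$ for all $j\in B$.
Every window satisfies $d_j\ge2A_j$, so the window of $k$ gives $0\le2t\le d\le a$.
Put
\[
y=\frac da,\qquad u=1-\frac y2,\qquad z=1-\frac ta,
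\]
and note that $y\le1$ and $0<u\le z$.
We bound the quantity
\[
\Delta=\sum_{j\in B}p_j(1-\mu_j)
\]
from both sides.
By~\eqref{eq:P1}, its $j$-th term is at least $p_j^2/2$.

\smallskip
\emph{Upper bound.}
By~\eqref{eq:P2} with $r=0$ we have $\Delta\le p(B)-p(B)^2/\rho$.
The function $X\mapsto X-X^2/\rho$ is strictly decreasing for $X\ge\rho/2$, and $p(B)>a-t\ge\rho/2$.
Hence
\begin{equation}\label{eq:upper0}
\Delta<(a-t)-\frac{(a-t)^2}{\rho}.
\end{equation}
Since $a-t=az$ and $a^2/\rho=a+\frac12$, this reads
\begin{equation}\label{eq:upper}
\Delta<tz-\frac{z^2}{2}.
\end{equation}

\emph{Lower bound.}
Let $P$ and $R$ be the total processing times of the Map tasks and of the Reduce tasks in $S$.
The former have $\mu_j\le D_j\le y$, and the latter have $\mu_j\le D_j\le y/2$.
Using Lemma~\ref{le:critical}(iii), then $q^2/2\ge uq-u^2/2$, and then $P+R+q>ay-t$, we get
\begin{align}
\Delta&\ge P(1-y)+Ru+\frac{q^2}{2}
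\ge u(P+R+q)-\frac{Py}{2}-\frac{u^2}{2}\notag\\
&\ge u(ay-t)-\frac{Py}{2}-\frac{u^2}{2}.\label{eq:lower}
\end{align}

Let $\Phi$ be the right side of~\eqref{eq:lower} minus the right side of~\eqref{eq:upper}.
The two bounds imply $\Phi<0$.
We obtain a contradiction by showing that $\Phi\ge0$.

\smallskip
\emph{Case $P=0$.} Expanding both sides shows that
\[
\Phi=(ay-2t)\Big(1-\frac y2-\frac t{2a}\Big)+\frac{z^2-u^2}{2}.
\]
This is nonnegative because $2t\le ay$, $y\le1$, $t\le a/2$ and $0<u\le z$.

\smallskip
\emph{Case $P>0$.}
The Map tasks of $S$ satisfy $t\le r_j\le D_j\le y$.
So $t\le y$, and $P\le\rho(y-t)$ by~\eqref{eq:P3}.
As $1/a+1/(2a^2)=1/\rho$, we have $tz-z^2/2=(1+1/a)t-t^2/\rho-1/2$.
Therefore
\[
\Phi\ge\Big[\Big(a+\frac12\Big)y-\Big(2+\frac1a\Big)t\Big]
-\Big(\frac{a+\rho}2+\frac18\Big)y^2+\frac{1+\rho}{2}\,ty+\frac{t^2}{\rho}.
\]
Since $a\ge2$ and $t\le y$, the square bracket is at least $(a+\frac12)y-\frac52t\ge0$.
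Since $y\le1$, it is then also at least $(a+\frac12)y^2-\frac52ty$.
Together with~\eqref{eq:a}, this gives
\[
\Phi\ge\Big(\frac{a-\rho}{2}+\frac38\Big)y^2-\frac{4-\rho}{2}\,ty+\frac{t^2}{\rho}
\ge\frac{y^2}{2}-\frac{4-\rho}{2}\,ty+\frac{t^2}{\rho}.
\]
The last quadratic form is nonnegative, because $\rho(4-\rho)^2\le8$ for $2\le\rho\le3$.\qed
\end{proof}

\begin{theorem}\label{th:main}
For every fixed $\beta>1$ and every $\varepsilon>0$, there is a deterministic $(\rho+\sqrt{\rho^2+2\rho}+\varepsilon)$-approximation algorithm for the \mr problem, where $\rho=(2-1/\beta)^{\beta/(\beta-1)}$.
It respects the energy budget and runs in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:main}, the schedule built in Step~2 respects all release dates and precedence constraints, and has $C_j\le2aD_j$.
By~\eqref{lp:energy} and~\eqref{eq:def} it uses energy at most $(1+\delta)^{\beta-1}E$.
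After Step~3 the energy is at most $E$, and by Lemma~\ref{le:relax} the cost is at most $2a(1+\delta)(1+2\delta)\opt$.
It remains to take $\delta$ to be a small constant multiple of $\varepsilon$.

Irrational numbers cause no difficulty.
The bounds $t_{\min},t_{\max},s_L,s_U$ may be replaced by weaker rational ones, and the coefficients of~\eqref{lp:energy} need only be known up to a factor $1+\delta$.
We may round each $p_{i,j}$ down and each $D_j$ up by a factor of at most $1+\delta$, so that processing times and windows are rational.
This preserves \eqref{eq:P1} and~\eqref{eq:moment}, and hence Lemma~\ref{le:ineq}.
A stretch by $1+O(\delta)$ pays for the extra energy.\qed
\end{proof}

Other windows give better ratios for some variants.
Let $a_0$ be the unique solution of $2a_0(a_0-1)^2(a_0-\rho)=\rho$ with $a_0>\rho$.

\begin{theorem}\label{th:variants}
For every fixed $\beta>1$ and every $\varepsilon>0$, the following ratios can be achieved in deterministic polynomial time within the energy budget:
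\begin{enumerate}
\item[(a)] $a_0+\varepsilon$, if there are no precedence constraints;
\item[(b)] $\rho+\varepsilon$, if there are neither precedence constraints nor release dates;
\item[(c)] $2\rho+\varepsilon$, if there are no release dates and no processor holds both Map and Reduce tasks;
\item[(d)] $2\rho+\varepsilon$ for the general problem, if preemption is allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
We change only the sequencing of the tasks, and bound $C_j/D_j$ before the final stretch.

(a) Run \back with the windows $[r_j,a_0D_j]$.
If it fails, apply Lemma~\ref{le:critical}, scale so that $H=a_0$, and define $y=d/a_0$ and $\Delta$ as before.
Now $t\le y\le1$, and $p(S)\le\rho(y-t)$ by~\eqref{eq:P3}.
Hence
\[
q>a_0y-t-\rho(y-t)=(a_0-\rho)y+(\rho-1)t\ge(a_0-1)t,
\]
and so $\Delta\ge q^2/2\ge(a_0-1)^2t^2/2$.
As $a_0-t\ge\rho-1\ge\rho/2$, inequality~\eqref{eq:upper0} holds with $a_0$ in place of $a$.
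Combining the two bounds and multiplying by $\rho$ gives
\[
\Big(1+\frac{\rho(a_0-1)^2}{2}\Big)t^2-(2a_0-\rho)t+a_0(a_0-\rho)<0 .
\]
This is impossible, since the discriminant in $t$ is $\rho^2-2\rho a_0(a_0-1)^2(a_0-\rho)=0$.

(b) Run the tasks from time $0$, without idling, in nondecreasing order of $D_j$.
By~\eqref{eq:P3}, each task of $j$ ends by $\rho D_j$.

(c) Schedule the Map tasks as in~(b).
Run the Reduce tasks in nondecreasing order of $D_j$, each as early as possible but not before $\rho D_j$.
From time $\rho D_j$ until a Reduce task of $j$ ends, its processor is busy with this task and those that precede it.
By~\eqref{eq:P3} the task ends by $2\rho D_j$.

(d) Use the windows $[r_j,\rho D_j+r_j]$ for Map tasks and $[\rho D_j+r_j,2\rho D_j]$ for Reduce tasks.
For $0\le t\le d$, let $S$ be the set of tasks of a processor whose windows lie in $[t,d]$.
The preemptive earliest deadline first rule respects all windows provided that $p(S)\le d-t$ always holds~\cite{Horn}.
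Assume that $S$ is nonempty.

If $t\le d/2$, then its Map tasks have $\rho D_j\le d-r_j\le d-t$, and its Reduce tasks have $\rho D_j\le d/2\le d-t$.
So~\eqref{eq:P3} with $r=0$ suffices.
If $t>d/2$, then $S$ contains no Map task, because $\rho D_j+r_j\ge2r_j$.
Its Reduce tasks have $\rho D_j\le d/2$ and $r_j\ge t-d/2$.
By~\eqref{eq:P3}, $p(S)\le d/2-\rho(t-d/2)\le d-t$.\qed
\end{proof}

Table~\ref{tb:ratios} compares Theorems~\ref{th:main} and~\ref{th:variants} with the earlier bounds.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c||c|c||c|c||c|c}
&\multicolumn{2}{c||}{general}&\multicolumn{2}{c||}{no precedence}&\multicolumn{2}{c}{no precedence, no release dates}\\
$\beta$&\cite{BCLLMZ}&Thm.~\ref{th:main}&\cite{BCLLMZ}&Thm.~\ref{th:variants}(a)&\cite{BCLLMZ}&Thm.~\ref{th:variants}(b)\\
\hline\hline
2  &37.52&5.35&9.44&2.47&6.75&2.25\\
2.2&34.89&5.29&8.84&2.45&6.29&2.23\\
2.4&33.01&5.24&8.41&2.43&5.97&2.20\\
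2.6&31.59&5.20&8.09&2.41&5.72&2.18\\
2.8&30.50&5.17&7.84&2.40&5.53&2.17\\
3  &29.62&5.15&7.64&2.39&5.38&2.16
\end{tabular}
\end{center}
\caption{Ratios without energy augmentation. Our values are rounded up and omit $\varepsilon$.}
\label{tb:ratios}
\end{table}

\begin{corollary}\label{co:fixed}
If all processors run at speed $1$ and there is no energy constraint, the \mr problem has a $(2+2\sqrt2+\varepsilon)$-approximation algorithm.
\end{corollary}
\begin{proof}
Use (LP) with $\mathcal V=\{1\}$ and $s_0=s_U=1$, and without~\eqref{lp:energy}.
With $p_{i,j}=v_{i,j}$, inequality~\eqref{eq:holder} is an equality for $\kappa=1$.
So Lemma~\ref{le:ineq} holds with $\rho=2$, and Lemma~\ref{le:main} applies with $a=1+\sqrt2$.
Step~3 is omitted.\qed
\end{proof}

When much extra energy is available, a simpler sequencing rule does better.

\begin{corollary}\label{co:augment}
For every fixed $\lambda\ge1$, a non-preemptive schedule of energy at most $\lambda E$ and cost at most $(1+\varepsilon)\big(1+\rho\lambda^{-1/(\beta-1)}\big)^2\opt$ can be found in polynomial time.
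\end{corollary}
\begin{proof}
Let $\sigma=\lambda^{-1/(\beta-1)}$ and $c=1+\rho\sigma$, and use the processing times $\sigma p_{i,j}$.
Put $A_j=D_j$ for Map tasks and $A_j=cD_j$ for Reduce tasks.
Each processor runs its tasks in nondecreasing order of $A_j$, each as early as possible but not before $A_j$.
Every task $k$ that precedes $j$ has $D_k\le A_k\le A_j$.
By~\eqref{eq:P3}, task $j$ ends by $A_j+\sigma\rho A_j=cA_j$.
So the precedence constraints hold and $C_j\le c^2D_j$.
Finish with Step~3.\qed
\end{proof}

This improves the tradeoff of~\cite{BCLLMZ} for every $\lambda\ge1$.
Their ratio is $(\gamma^2+3\gamma+1)/(1-\alpha)$, where $0<\alpha<1$ and $\sigma=\gamma\alpha^\kappa$.
Maximizing over $\alpha$ shows that $\rho\alpha^\kappa(1-\alpha)\le1/(\kappa+1)$ and $\rho\alpha^{2\kappa}(1-\alpha)\le1/(2\kappa+1)$.
Hence $(1-\alpha)(1+\rho\sigma)^2<1+\gamma+\gamma^2$.

\section{Hardness of Approximation}\label{se:hard}

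We first show that some constant loss is unavoidable for each $\beta$.

\begin{proposition}\label{pr:apx}
For every fixed $\beta>1$, the \mr problem has no PTAS unless $\mathrm P=\mathrm{NP}$, even without precedence constraints and release dates.
\end{proposition}
\begin{proof}
Petrank~\cite{Petrank} proved that, for some $\eta>0$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least an $\eta$ fraction of the edges monochromatic.
Take a graph with $N$ edges and no isolated vertices, and create one processor per edge.
Each vertex becomes a job whose weight is its degree, with a unit task on the processor of each incident edge.
Each processor gets one more job, of weight $1$, consisting of a single unit task.

In any schedule, let $p_1,p_2,p_3$ be the processing times on a processor in order of execution, and let $c_1,c_2,c_3$ be the completion times of the corresponding jobs.
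Then $c_k\ge p_1+\dots+p_k$.
The cost plus the energy of the schedule is the sum over all processors of
\[
g=\sum_{k=1}^3\big(c_k+p_k^{1-\beta}\big).
\]
Under the constraints just stated, $g$ has compact sublevel sets and a unique minimizer, given by $p_k^*=((\beta-1)/(4-k))^{1/\beta}$ and $c_k^*=p_1^*+\dots+p_k^*$.
Let $F^*=\sum_kc_k^*$ and $E^*=\sum_k(p_k^*)^{1-\beta}$.
By compactness there is a constant $\theta>0$ such that $g\ge F^*+E^*+\theta$, unless each $c_k$ is strictly closer to $c_k^*$ than to the other two values $c^*_{k'}$.
Choose a rational budget $E$ between $NE^*$ and $N(E^*+\eta\theta/2)$.

If the graph has a proper $3$-coloring, run all tasks of a vertex of color $k$ in position $k$ with processing time $p_k^*$, and put the extra jobs in the free positions.
This respects the budget and costs $NF^*$.
In the other case, take any schedule within the budget, and color each vertex by the index of a value $c_k^*$ nearest to its completion time.
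Every monochromatic edge has $g\ge F^*+E^*+\theta$.
So the cost is at least $N(F^*+\eta\theta/2)$.\qed
\end{proof}

For large $\beta$ we adapt the reduction from hypergraphs used for the concurrent open shop~\cite{BK,SS13}, with one set of processors for each stage.
Since a few processors can be sped up cheaply, we need large vertex sets to contain many hyperedges, and not just one.
The following result provides this.
Vertices and hyperedges carry positive weights, each summing to $1$.

\begin{theorem}[Guruswami and Lee~\cite{GL}]\label{th:GL}
For all integers $Q,k\ge2$ and every $\xi>0$ there is $\eta>0$ such that it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph.
\begin{itemize}
\item[] \emph{Yes:} the vertices have a $k$-coloring in which every color appears at least $Q-1$ times in every hyperedge.
\item[] \emph{No:} every vertex set of weight at least $\xi$ contains hyperedges of total weight at least $\eta$.
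\end{itemize}
\end{theorem}

\begin{theorem}\label{th:hard}
For every $\varepsilon>0$ there is $\beta_0$ such that, for every fixed $\beta\ge\beta_0$, it is NP-hard to approximate the \mr problem within $4-\varepsilon$.
This holds with or without preemption, even if there are no release dates and no processor holds both Map and Reduce tasks.
Without precedence constraints, the same is true with $2-\varepsilon$ in place of $4-\varepsilon$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:GL} with $k$ large, $Q=k^2$ and $\xi$ small, and let $K=Qk$.
If there are $N_0$ hyperedges, replace each hyperedge of weight $\omega$ by $\lceil\omega N_0\rceil$ copies.
We now have $N\le2N_0$ hyperedges, and in the No case every vertex set of weight at least $\xi$ contains at least $\eta N/2$ of them.

Create a Map processor and a Reduce processor for each hyperedge.
Each vertex becomes a job of the same weight, released at time $0$.
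For each hyperedge containing it, the job has a unit Map task and a unit Reduce task on the two processors of that hyperedge.
The budget is $E=2NK$, which allows all tasks to run at speed $1$.

In the Yes case, each color appears at most $K-(k-1)(Q-1)<Q+k$ times in each hyperedge.
Number the colors $1,\dots,k$ by nonincreasing total weight, and cut time into slots of length $Q+k$.
At speed $1$, run the Map tasks of color $\ell$ in slot $\ell$ and its Reduce tasks in slot $\ell+1$.
This non-preemptive schedule costs at most
\begin{equation}\label{eq:yes}
(Q+k)\Big(\frac{k+1}{2}+1\Big)=\frac K2\Big(1+\frac1k\Big)\Big(1+\frac3k\Big).
\end{equation}

In the No case, take any preemptive schedule within the budget, and let $Z=(1-\xi)K$.
Call a processor \emph{fast} if it does all its work within an interval of length $Z$.
By convexity, a fast processor uses energy at least $K(1-\xi)^{1-\beta}$.
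So at most $2N(1-\xi)^{\beta-1}$ processors are fast.
Choose $\beta_0$ with $2(1-\xi)^{\beta_0-1}<\eta/2$.
Then every vertex set of weight at least $\xi$ contains a hyperedge neither of whose processors is fast.

Let $M_j$ be the time at which the last Map task of $j$ ends, with $M_j=0$ for an isolated vertex.
Put
\[
U_1=\{j:M_j\le Z\},\qquad U_2=\{j:M_j>Z,\ C_j\le2Z\}.
\]
A hyperedge inside $U_1$ has a fast Map processor, and a hyperedge inside $U_2$ has a fast Reduce processor.
Hence both sets have weight less than $\xi$, and the cost is at least $2(1-2\xi)(1-\xi)K$.
The ratio of this bound to~\eqref{eq:yes} exceeds $4-\varepsilon$ for large $k$ and small $\xi$.

For the last claim, delete the Reduce tasks and their processors, and halve the budget.
The bound~\eqref{eq:yes} still holds in the Yes case.
In the No case $U_1$ still has weight less than $\xi$, so the cost is at least $(1-\xi)^2K$.\qed
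\end{proof}

At unit speed no processor is fast, so the same lower bounds hold in the setting of Corollary~\ref{co:fixed}.
Since $\rho\to2$ as $\beta\to\infty$, parts (b), (c) and (d) of Theorem~\ref{th:variants} are optimal in this limit unless $\mathrm P=\mathrm{NP}$.

\section{Conclusions}\label{se:con}

We have shown that the \mr problem can be approximated within $\rho+\sqrt{\rho^2+2\rho}+\varepsilon$ without extra energy, which is at most $5.35$ for $\beta\ge2$ and small $\varepsilon$.
Two questions remain open.
The first is whether the ratio $2\rho$, which we obtain with preemption, can be reached without it.
This would close the gap between $4$ and $2+2\sqrt2$ for large $\beta$.
The second is the best ratio for small exponents such as $\beta=2$, where our only lower bound is the unspecified constant of Proposition~\ref{pr:apx}.

\end{document}
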